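\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Proj}{P}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Id}{Id}
\newcommand{\PST}{\Proj_{S,T_{1:m}}}
\newcommand{\Sd}{(S^\top)^\dagger}
\newcommand{\nS}{\|(\widehat S^\top)^\dagger\|}
\newcommand{\avg}{\int_0^1\!\!\int_0^1}

\title{Using averages of the Hessian to bound the error\\ of generalized simplex methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bounds of Jarry-Bolduc and Planiden for Hessian-vector products computed with the \emph{generalized simplex Hessian} and the \emph{generalized centered simplex Hessian}. Both bounds follow at once from the classical fact that a second difference is an average of the Hessian over a parallelogram. The proof removes the ratio of the sampling radii from the bounds and lowers their constants from $4$ and $2$ to $1$ and $7/12$, which are optimal. The same lemma yields the bounds for the diagonal, the off-diagonal entries and a row of the Hessian.
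\end{abstract}

\section{Introduction}

Derivative-free optimization methods must estimate curvature from function values \cite{CSV}. Two explicit formulas for doing so are the \emph{generalized simplex Hessian} (GSH) and the \emph{generalized centered simplex Hessian} (GCSH) of Hare, Jarry-Bolduc and Planiden \cite{HJP24}. In \cite{JP}, Jarry-Bolduc and Planiden choose the directions in these formulas so as to approximate selected entries of the Hessian, or a Hessian-vector product (HVP). The two theorems of \cite[Section 4]{JP} state that the resulting HVP is accurate to order 1 for the GSH and to order 2 for the GCSH. We regard this pair as the main theorem of that paper; it is recalled as Theorem \ref{thm:JP} below.

The proofs in \cite{JP} follow a scheme already used in \cite[Proposition 4.1]{HJP20}. Each function value is expanded by Taylor's Theorem, the polynomial parts are cancelled, and the remainders are bounded one at a time. This takes three second-order expansions for the GSH and, in a separate proof, six third-order expansions for the GCSH. It also leaves the ratio of the two sampling radii in the result. One can instead specialize \cite[Theorems 4.2 and 4.3]{HJP24}, but those theorems already contain the estimate to be proved.

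The work closest to ours is that of Chen, Hare and Roberts. In \cite[Theorem 24]{CHR}, they write a second difference as an integral of a difference of gradients, in order to bound the \emph{norm} of the GSH. Their argument, applied locally to a function minus its quadratic Taylor polynomial, would give our order-1 bound with twice the constant. The double integral that we use is familiar from proofs of the symmetry of mixed partial derivatives; see \cite[Theorem 9.40]{Rudin} for its mean value form. Centered differences along a line are viewed as averages of the Hessian in \cite[Appendix A.1]{GJ}, and finite-difference Hessians are surveyed in \cite[Section 5.2]{BCS}. We claim no novelty for these calculus facts.

The goal of this paper is to prove both HVP bounds by a single argument in which no function value is expanded and no polynomial terms have to be cancelled. We observe that the GCSH of a function is the GSH of its even part, and we integrate the Hessian over a parallelogram. The proof consists of formula \eqref{eq:rows}, Lemma \ref{lem:avg} and a few lines of linear algebra. No earlier error bound is used.

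Section \ref{sec:prel} fixes the notation and states the result to be proved. Section \ref{sec:hvp} contains the proof and shows that the new constants are optimal. In Section \ref{sec:entries}, we recover the remaining theorems and error bounds of \cite{JP}. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

Our notation is close to that of \cite{JP}. Vectors carry the Euclidean norm, matrices and third derivatives carry the induced norms, and $e^i$ is the $i$th coordinate vector. The Moore--Penrose pseudoinverse $A^\dagger$ satisfies $A^\dagger AA^\dagger=A^\dagger$, $(A^\top)^\dagger=(A^\dagger)^\top$ and $(cA)^\dagger=A^\dagger/c$ for $c\ne0$. Moreover, $A^\dagger=(A^\top A)^{-1}A^\top$ if $A$ has full column rank, and $AA^\dagger=\Id$ if $A$ has full row rank.

Fix a point $x^0\in\R^n$ and nonzero matrices of directions
\[
S=\begin{bmatrix}s^1&\cdots&s^m\end{bmatrix}\in\R^{n\times m},\qquad
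T_j=\begin{bmatrix}t_j^1&\cdots&t_j^{k_j}\end{bmatrix}\in\R^{n\times k_j},\quad j\in\{1,\dots,m\}.
\]
The \emph{radius} $\Delta_A$ of a nonzero matrix $A$ is the largest norm of its columns, and $\widehat A=A/\Delta_A$. Put
\[
\Delta_T=\max_j\Delta_{T_j},\qquad \Delta_u=\max\{\Delta_S,\Delta_T\},\qquad
\Delta_l=\min\{\Delta_S,\Delta_{T_1},\dots,\Delta_{T_m}\}.
\]
We write $[X_j]_{j=1}^m$ for the matrix whose rows are $X_1,\dots,X_m$. The projection of $w\in\R^n$ onto the column space of $S$ is $\Proj_Sw=\Sd S^\top w$.

\begin{definition}[Generalized simplex derivatives {\cite{HJP24}}]
The \emph{generalized simplex gradient} of $f$ at $x$ over $T_j$ is
$\nabla_sf(x;T_j)=(T_j^\top)^\dagger\,[f(x+t_j^\ell)-f(x)]_{\ell=1}^{k_j}$.
The GSH and the GCSH of $f$ at $x^0$ are, respectively,
\begin{align*}
G_1&=\nabla_s^2f(x^0;S,T_{1:m})=\Sd\Big[\big(\nabla_sf(x^0+s^j;T_j)-\nabla_sf(x^0;T_j)\big)^\top\Big]_{j=1}^m,\\
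G_2&=\nabla_c^2f(x^0;S,T_{1:m})=\tfrac12\big(\nabla_s^2f(x^0;S,T_{1:m})+\nabla_s^2f(x^0;-S,-T_{1:m})\big).
\end{align*}
\end{definition}

From now on, $H=\nabla^2f(x^0)$, and the index $p\in\{1,2\}$ selects the method. The two theorems of Jarry-Bolduc and Planiden can then be stated together.

\begin{theorem}[Error bounds for a HVP {\cite[Section 4]{JP}}]\label{thm:JP}
Let $f$ be $\mathcal C^{p+2}$ on the open ball $B_n(x^0;\overline\Delta)$, and let $\nabla^{p+1}f$ have Lipschitz constant $L_p$ on its closure. Let $T_1=\dots=T_m=hv$, where $v\in\R^n$ and $h\in\R$ are nonzero. Suppose that $B_n(x^0+s^j;\Delta_T)\subset B_n(x^0;\overline\Delta)$ for all $j$. Then
\[
\|\Proj_S(G_pv)-\Proj_S(Hv)\|=\|G_pv-\Proj_S(Hv)\|
\le\frac4p\,\sqrt m\,L_p\,\frac{\Delta_u}{\Delta_l}\,\nS\,\|v\|\,\Delta_u^p .
\]
\end{theorem}

We work under the following hypothesis.

\begin{assumption}\label{ass}
A closed ball $B$ centered at $x^0$ contains all the points $x^0+s^j$, $x^0+t_j^\ell$ and $x^0+s^j+t_j^\ell$. The function $f$ is continuous on $B$. In the interior of $B$, it is $\mathcal C^{p+1}$ and $\nabla^{p+1}f$ has Lipschitz constant $L_p$.
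\end{assumption}

The inclusions in Theorem \ref{thm:JP} say that $\Delta_S+\Delta_T\le\overline\Delta$. Hence the hypotheses of that theorem imply Assumption \ref{ass}, with $B$ the closure of $B_n(x^0;\overline\Delta)$.

\section{Bounding the error of a Hessian-vector product}\label{sec:hvp}

In this section, we prove a stronger form of Theorem \ref{thm:JP}. We first put the two methods in the same form. Let $f_1=f$, and let $f_2$ be the even part of $f$ about $x^0$, that is, $f_2(x^0+y)=\frac12\big(f(x^0+y)+f(x^0-y)\big)$. Define the second differences
\[
D_p(s,t)=f_p(x^0+s+t)-f_p(x^0+s)-f_p(x^0+t)+f_p(x^0).
\]
Then
\begin{equation}\label{eq:rows}
G_p=\Sd\big[d_jT_j^\dagger\big]_{j=1}^m,\qquad\text{where}\quad
d_j=\begin{bmatrix}D_p(s^j,t_j^1)&\cdots&D_p(s^j,t_j^{k_j})\end{bmatrix}.
\end{equation}
For $p=1$, this is the definition of the GSH. Reversing all directions changes the sign of both pseudoinverses, and $\frac12\big(D_1(s,t)+D_1(-s,-t)\big)=D_2(s,t)$, which gives the case $p=2$.

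The next lemma contains all the analysis that we need.

\begin{lemma}[Error of a second difference]\label{lem:avg}
Let Assumption \ref{ass} hold, and let $x^0+s$, $x^0+t$ and $x^0+s+t$ belong to $B$. Then
\[
|D_p(s,t)-s^\top Ht|\le\|s\|\,\|t\|\;\frac{L_p}{p}\avg\|as+bt\|^p\,da\,db .
\]
\end{lemma}

\begin{proof}
Replacing $(s,t)$ by $(\theta s,\theta t)$ and letting $\theta\uparrow1$, we may suppose that the parallelogram $\{x^0+as+bt:a,b\in[0,1]\}$ lies in the interior of $B$. Integrating $\partial_a\partial_b\,f_p(x^0+as+bt)$ over the unit square gives
\begin{equation}\label{eq:avg}
D_p(s,t)-s^\top Ht=\avg s^\top\big(\nabla^2f_p(x^0+as+bt)-H\big)\,t\;da\,db .
\end{equation}
It remains to see that $\|\nabla^2f_p(x^0+y)-H\|\le L_p\|y\|^p/p$. For $p=1$, this is the Lipschitz condition. For $p=2$, write $\nabla^3f(x)[y]$ for the derivative of $\nabla^2f$ at $x$ along $y$. Then
\[
\|\nabla^2f_2(x^0+y)-H\|
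=\Big\|\frac12\int_0^1\big(\nabla^3f(x^0+ry)-\nabla^3f(x^0-ry)\big)[y]\,dr\Big\|
\le\frac{L_2}{2}\|y\|^2,
\]
because the integrand has norm at most $2rL_2\|y\|^2$.
\end{proof}

For the directions in \eqref{eq:rows}, we have $\|as^j+bt_j^\ell\|\le a\Delta_S+b\Delta_T$. The lemma therefore gives
\begin{equation}\label{eq:entry}
|D_p(s^j,t_j^\ell)-(s^j)^\top Ht_j^\ell|\le\Delta_S\,\Delta_{T_j}\,\rho_p,
\end{equation}
where $\rho_p=\frac{L_p}{p}\avg(a\Delta_S+b\Delta_T)^p\,da\,db$. Explicitly,
\begin{equation}\label{eq:rho}
\rho_1=\frac{L_1}{2}(\Delta_S+\Delta_T)\le L_1\Delta_u,\qquad
\rho_2=\frac{L_2}{12}\big(2\Delta_S^2+3\Delta_S\Delta_T+2\Delta_T^2\big)\le\frac7{12}L_2\Delta_u^2 .
\end{equation}

\begin{theorem}[Sharp error bounds for a HVP]\label{thm:main}
Let $T_1=\dots=T_m=hv$ with $h$ and $v$ nonzero, and let Assumption \ref{ass} hold. Then $\Proj_S(G_pv)=G_pv$ and
\begin{equation}\label{eq:main}
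\|G_pv-\Proj_S(Hv)\|\le\sqrt m\,\nS\,\|v\|\,\rho_p .
\end{equation}
\end{theorem}

\begin{proof}
Since $(hv)^\dagger v=1/h$, formula \eqref{eq:rows} gives $G_pv=\frac1h\Sd[D_p(s^j,hv)]_{j=1}^m$. This vector is fixed by $\Proj_S$, because $\Sd S^\top\Sd=\Sd$. Moreover,
\[
G_pv-\Proj_S(Hv)=(\widehat S^\top)^\dagger\left[\frac{D_p(s^j,hv)-(s^j)^\top H(hv)}{h\,\Delta_S}\right]_{j=1}^m .
\]
By \eqref{eq:entry}, each of the $m$ entries in the bracket has absolute value at most $\|v\|\rho_p$.
\end{proof}

By \eqref{eq:rho} and $\Delta_u/\Delta_l\ge1$, this proves Theorem \ref{thm:JP}, for $S$ of any size and any nonzero rank. The factors $4\Delta_u/\Delta_l$ and $2\Delta_u/\Delta_l$ are replaced by $1$ and $7/12$.

The proof also shows why the ratio is unnecessary. Separate Taylor remainders are of order $(\|s\|+\|t\|)^{p+2}$, and they are later divided by $\Delta_S\Delta_T$. In \eqref{eq:avg}, the factors $s$ and $t$ are present from the start. Thus, with exact function values, the two radii may tend to zero at unrelated rates.

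The following example attains \eqref{eq:main} for every $n$, every $m$ and every pair of radii.

\begin{example}\label{ex}
Let $x^0=0$, $\|v\|=1$ and $f(x)=L_p(v^\top x)^{p+2}/(p+2)!$. Then $\nabla^{p+1}f$ has Lipschitz constant $L_p$, and
\[
f_p=f,\qquad H=0,\qquad \nabla^2f(y)=\frac{L_p}{p}(v^\top y)^p\,vv^\top .
\]
Take $h>0$ and $s^1=\dots=s^m=\sigma v$ with $\sigma>0$. By \eqref{eq:avg}, $D_p(\sigma v,hv)=\sigma h\rho_p$. Every column of $\Sd$ equals $v/(m\sigma)$, so $G_pv=\rho_pv$ and $\nS=1/\sqrt m$. Both sides of \eqref{eq:main} equal $\rho_p$. The choice $\sigma=h$ shows that the constants $1$ and $7/12$ cannot be lowered.
\end{example}

In the next section, we apply the same lemma to subsets of the entries of the Hessian.

\section{Bounding the error on a subset of the entries}\label{sec:entries}

In this section, $G_p$ is compared with $\PST H$, where, as in \cite{HJP24,JP},
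\[
\PST M=\Sd\big[(s^j)^\top MT_jT_j^\dagger\big]_{j=1}^m,\qquad M\in\R^{n\times n}.
\]

\subsection{Using arbitrary directions}

Let $k=\max_jk_j$ and $\|\widehat T^\dagger\|=\max_j\|\widehat T_j^\dagger\|$. In the proof below, the passage from entries to a matrix norm is the one used in \cite[Theorem 24]{CHR}.

\begin{theorem}[Error bounds for arbitrary directions]\label{thm:general}
Under Assumption \ref{ass},
\[
\|G_p-\PST H\|\le\sqrt{mk}\,\nS\,\|\widehat T^\dagger\|\,\rho_p .
\]
Moreover, $\PST G_p=G_p$ if $S$ has full column rank, or every $T_j$ has full row rank, or all the $T_j$ are equal.
\end{theorem}

\begin{proof}
By \eqref{eq:rows}, $G_p-\PST H=\Sd R$, where row $j$ of $R$ is $\big(d_j-(s^j)^\top HT_j\big)T_j^\dagger$. By \eqref{eq:entry}, this row has norm at most $\sqrt{k_j}\,\Delta_S\,\rho_p\|\widehat T_j^\dagger\|$. Bounding $\|R\|$ by the Frobenius norm gives the inequality.

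Next, write $G_p=\Sd X$ with $X=[d_jT_j^\dagger]_{j=1}^m$. Right multiplication by $T_jT_j^\dagger$ fixes row $j$ of $X$. If $S$ has full column rank, then $S^\top G_p=X$, and so $\PST G_p=\Sd X=G_p$. In the other two cases, $\Pi=T_jT_j^\dagger$ does not depend on $j$, and $\PST G_p=\Sd S^\top\Sd X\Pi=G_p$.
\end{proof}

By \eqref{eq:rho}, this implies \cite[Theorems 4.2 and 4.3]{HJP24} in the form quoted in \cite[Section 2]{JP}. When the $T_j$ differ, it replaces the factor $m(\Delta_u/\Delta_l)^2$ of those bounds by $\sqrt m$.

\subsection{Using coordinate directions}

Suppose now that $s^j=\sigma_je^{u_j}$, where the $\sigma_j$ are nonzero and the indices $u_j$ are distinct. In the terminology of \cite{JP}, $S$ is a \emph{partial diagonal matrix} with full column rank. Column $j$ of $\Sd$ is then $e^{u_j}/\sigma_j$, so
\begin{equation}\label{eq:coord}
\PST M=\sum_{j=1}^me^{u_j}(e^{u_j})^\top MT_jT_j^\dagger .
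\end{equation}

If the columns of each $T_j$ are multiples of vectors $e^i$ with $i>u_j$, then \eqref{eq:coord} is unchanged when $M$ is replaced by its strictly upper triangular part. Theorem \ref{thm:general} then gives the off-diagonal bounds of \cite[Section 3.2]{JP}. If $S=he^i$, then \eqref{eq:coord} is unchanged when $M$ is replaced by $\Diag(e^i)M$, and $m=\nS=1$. Theorem \ref{thm:general} then gives the bounds for one row in \cite[Section 3.3]{JP}.

It remains to treat the diagonal. The \emph{centered simplex Hessian diagonal} of \cite{JB} is the vector $z=(W^\top)^\dagger\varepsilon$, where $W$ is the entrywise square of $S$ and $\varepsilon_j=f(x^0+s^j)+f(x^0-s^j)-2f(x^0)$. The following statement contains the theorem and the error bound of \cite[Section 3.1]{JP}.

\begin{theorem}[The diagonal entries]
Let $S$ be as above and let $T_j=-s^j$ for all $j$. Then $G_1=G_2=\Diag(z)$. If Assumption \ref{ass} holds with $p=2$ and $B$ of radius $\Delta_S$, then
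\[
\|\PST G_2-\PST H\|=\|G_2-\PST\Diag(H_{1,1},\dots,H_{n,n})\|\le\frac{L_2}{12}\Delta_S^2 .
\]
\end{theorem}

\begin{proof}
Put $E_j=e^{u_j}(e^{u_j})^\top$. We have $D_p(s^j,-s^j)=-\varepsilon_j$ and $T_j^\dagger=-(e^{u_j})^\top/\sigma_j$. Hence \eqref{eq:rows} and \eqref{eq:coord} become
\[
G_p=\sum_{j=1}^m\frac{\varepsilon_j}{\sigma_j^2}E_j,\qquad \PST M=\sum_{j=1}^mM_{u_j,u_j}E_j .
\]
Column $j$ of $(W^\top)^\dagger$ is $e^{u_j}/\sigma_j^2$, so $G_p=\Diag(z)$. Both norms in the statement equal $\max_j|\varepsilon_j/\sigma_j^2-H_{u_j,u_j}|$. By Lemma \ref{lem:avg} with $(s,t)=(s^j,-s^j)$, this is at most
\[
\frac{L_2}{2}\Delta_S^2\avg(a-b)^2\,da\,db=\frac{L_2}{12}\Delta_S^2 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

In Section \ref{sec:hvp}, both HVP theorems of \cite{JP} were derived from the identity \eqref{eq:avg}, applied to $f$ and to its even part. The resulting bounds do not involve the ratio of the radii, and their constants are optimal. In Section \ref{sec:entries}, the same identity gave all the other error bounds of that paper.

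Example \ref{ex} uses a matrix $S$ of rank one, so it does not exclude better bounds for a prescribed set of directions, such as an orthogonal one. Finding the exact worst-case error for a given $S$ is a possible direction for future research.

\end{document}
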